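\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cond}[1]{($\mathcal{C}.#1$)}
\newcommand{\sne}{\mathop{\sum\nolimits^{\ne}}}

\begin{document}
\begin{center}
{\Large\bf Minimax lower bounds for intensity estimation with dummy points
for spatio-temporal point processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
Logistic regression estimators use the covariates only at the data points and
at $N$ dummy points. For the union of $n$ independent patterns in the unit cube
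of $\R^d$, $d\ge2$, we ask how much can be gained by any other estimator and any
other placement of the dummy points, sequential placement included.
For log-linear Poisson models with constant baseline, whose covariates are
images with many more pixels than data points, logistic regression is locally
asymptotically minimax for the slopes. For an intensity that is an unknown
positive $\beta$-H\"older function of one $s$-H\"older covariate, $0<s<1$, whose
values are spread over an interval, the minimax integrated squared error is of
order $\min\{n,n_0+N\}^{-2\beta/(2\beta+1)}$, where
$n_0=n^{2(2\beta+1)/(2\beta+1+d/s)}$. At a single covariate level, under a local
spread condition, the same rate is attained with independent dummy points, while
placing them next to data points replaces $N$ by $N^{d/(d+s)}n^{2s/(d+s)}$.
Both pointwise rates are optimal up to a factor $n^{o(1)}$.\\[0.1in]
{\em Keywords \& Phrases:} dummy points, infill asymptotics, logistic regression
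estimator, minimax lower bound, sequential design, spatio-temporal point process.}
\end{quote}

\section{Introduction}

The risk of a fire, or the abundance of a tree species, is commonly described by
an intensity function that depends on covariates. The Poisson likelihood of such
a model contains an integral over the whole observation window. When covariates
are expensive to measure or to process, this integral is replaced by a sum over
dummy points \citep{Rathbun,Waagepetersen}. Logistic regression is a convenient
way of doing so \citep{Baddeley14}.

\citet{LL} proved that the logistic regression estimator of a log-linear
intensity is consistent and asymptotically normal under infill asymptotics.
Their data are the union of $n$ independent patterns, and their dummy points are
independent of the data and proportional to $n$ in number. They suggest that
regular dummy patterns may reduce the variance, and they expect their results to
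extend beyond log-linear intensities. This raises three questions. Can their
covariance matrix be improved with the same number of dummy points? Are that many
dummy points needed? Does it help to let them depend on the data?

Earlier work mainly compares particular procedures. \citet{Waagepetersen} studied
binomial and stratified dummy points, \citet{CM} avoided the integral by using
derivatives of the covariates, and \citet{CEFR} considered subsampling.
Nonparametric estimators were developed by \citet{Guan} and \citet{Baddeley12},
and optimal rates were obtained by \citet{GKR} and \citet{YT}, without a budget
on covariate evaluations. For independent samples without locations, logistic
regression is efficient under case-control sampling \citep{BRW}, and \citet{FH}
showed the benefit of data-dependent subsampling. These last results do not
settle our questions, because locations carry information. A continuous covariate
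is nearly known around every data point, as is exploited in numerical integration
\citep{Leluc}, and dummy points can be aimed. We know of no earlier lower bound
for intensity estimation that allows for both effects.

We prove three results on the unit cube of $\R^d$, $d\ge2$. The first,
Theorem~\ref{t:par}, concerns log-linear Poisson models with constant baseline.
If the covariates are images with many more than $n$ pixels, the variance found
by \citet{LL} for uniform Poisson dummy points is the exact local minimax
variance for the slopes, over all estimators and all sequential placements.

The other two concern intensities $\psi(z(u))$ of processes with bounded pair
correlation function. Here $\psi$ is an unknown $\beta$-H\"older function with
values in $[1/2,2]$ and $z$ is a real $s$-H\"older covariate, $0<s<1$. For a
budget of $N$ dummy points, put
\begin{equation}\label{e:sizes}
 \alpha=\frac{2\beta}{2\beta+1},\qquad
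 n_0=n^{2(2\beta+1)/(2\beta+1+d/s)},\qquad
 N_*=N^{d/(d+s)}\,n^{2s/(d+s)}.
\end{equation}
If the values of $z$ are spread over $[0,1]$, the minimax integrated squared
error is of order $\min\{n,n_0+N\}^{-\alpha}$ (Theorem~\ref{t:global}). Thus the
data are worth $n_0$ dummy points, and no placement has a better rate than the
uniform one. When $s<d/(2\beta+1)$, the usual rate $n^{-\alpha}$ requires $N$ to
be of order at least $n$.

For the value of $\psi$ at one level, under a local spread condition, placement
does matter. Up to a factor $n^{o(1)}$, the minimax squared error is
$\min\{n,n_0+N\}^{-\alpha}$ for dummy points that are independent of the data,
and $\min\{n,n_0+N_*\}^{-\alpha}$ for arbitrary ones (Theorem~\ref{t:local}).

The lower bounds use a random covariate whose law offsets a change in $\psi$, so
that an isolated data point carries almost no information. The principle that
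only close pairs are then informative comes from other minimax problems
\citep{Robins,Shen}. The difficulty here is that $z$ is continuous and is
observed without noise wherever the statistician chooses to look.

Section~\ref{s:back} fixes notation and defines dummy designs.
Section~\ref{s:par} treats log-linear intensities and Section~\ref{s:nonpar}
general ones. Section~\ref{s:concl} discusses what remains open.

\section{Background and notation}\label{s:back}

The window is $S=(0,1)^{d-1}\times(0,1)$, with points $u=(v,t)$. The
spatio-temporal case is $d=3$. We write $|A|$ for Lebesgue measure, $\|\cdot\|_{TV}$
for the total variation norm and $\KL$ for Kullback--Leibler divergence.
Positive constants $c,C$ may change from line to line and never depend on $n$
or $N$.

\subsection{Infill regime and logistic regression}

Let $Y_1,Y_2,\dots$ be independent and identically distributed simple point
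processes on $S$ with intensity function $\lambda$. Put
$\Lambda(du)=\lambda(u)\,du$. We observe $X_n=Y_1\cup\dots\cup Y_n$, and $n$ is
known. If $\lambda(u;\bm\theta)=\exp(\bm\theta^\top\bm z(u))$ and $D_n$ is an
independent Poisson process of constant intensity $n\rho$, the logistic
regression estimator maximizes the concave function
\[
 l_n(\bm\theta)=\sum_{x\in X_n}\log\frac{\lambda(x;\bm\theta)}{\lambda(x;\bm\theta)+\rho}
 +\sum_{x\in D_n}\log\frac{\rho}{\lambda(x;\bm\theta)+\rho}.
\]
For Poisson data, \citet{LL} obtain the asymptotic covariance matrix
$\bm U(\bm\theta,Q_{\bm z})^{-1}$. Here $Q_{\bm z}$ is the law of $\bm z$ at a
uniform point of $S$ and
\[
 \bm U(\bm\theta,Q)=\int\frac{\rho\, e^{\bm\theta^\top\bm a}}{\rho+e^{\bm\theta^\top\bm a}}\,
 \bm a\bm a^\top\,Q(d\bm a).
\]

\subsection{Dummy designs}

\begin{definition}
A design with budget $N$ starts from $X_n$ and the covariate values on $X_n$.
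It selects at most $N$ dummy points in $S$, one at a time, and reads the covariate
at each. Every choice is a measurable function of what has been seen so far and of
independent randomization. The design is called independent if the choices depend
on the randomization only. An estimator is a measurable function of all these
observations.
\end{definition}

\subsection{Moments of sums over points and close pairs}

Divide $S$ into cubes of side $r$, and write $x\sim y$ if $x$ and $y$ lie in the
same cube.

\begin{lemma}\label{l:mom}
Assume that $\lambda\le2$ and that the pair correlation function of $Y_i$ is at
most $L$.
\begin{itemize}
\item[(i)] If $0\le f\le2$, then $n^{-1}\sum_{x\in X_n}f(x)$ has mean
$\mu=\int f\,d\Lambda$ and variance at most $C\mu/n$.
\item[(ii)] If $0\le f(x,y)\le2\cdot1(x\sim y)$ and
$\mu=r^{-d}\iint f\,d\Lambda\,d\Lambda>0$, then
$V=n^{-2}r^{-d}\sne_{x,y\in X_n}f(x,y)$ satisfies
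\[
 \E\min\{1,(V/\mu-1)^2\}\le\frac C\mu\Big(\frac1n+\frac1{n^2r^d}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The Campbell--Mecke theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:second}
 \E\Big(\sum_{x\in Y_1}f(x)\Big)^2\le(1+2L)\int f^2\,d\Lambda
\end{equation}
for every $f\ge0$, which proves (i).

For (ii), put $V_{ij}=r^{-d}\sum_{x\in Y_i}\sum_{y\in Y_j}f(x,y)$ for $i\ne j$.
Then $\E V_{ij}=\mu$, and two applications of \eqref{e:second} give
$\E V_{ij}^2\le C\mu r^{-d}$. The conditional mean of $V_{ij}$ given $Y_i$, or given
$Y_j$, is a sum over that pattern of a function that is bounded by $4$ and has
$\Lambda$-integral $\mu$. Its second moment is therefore at most $C\mu$. Terms
with disjoint index pairs are independent, so $n^{-2}\sum_{i\ne j}V_{ij}$ has mean
$(1-1/n)\mu$ and variance at most $C\mu(n^{-1}+n^{-2}r^{-d})$. Pairs within one
pattern add to $V$ a non-negative term with mean at most $L\mu/n$. Since
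$\min\{1,x^2\}\le|x|$ and $\mu\le8$, the claim follows.
\end{proof}

\section{A lower bound for log-linear intensity functions}\label{s:par}

This section uses the following conditions.
\begin{description}
\item[\cond1] $Y_i$ is a Poisson process with intensity
$\exp(\bm\theta^\top\bm z(u))$.
\item[\cond2] $S$ is divided into $M_n$ known pixels of equal volume, where
$M_n/n\to\infty$. The covariate $\bm z$ is constant on pixels, with values in a
fixed compact set $\mathcal A\subset\{1\}\times\R^{m-1}$.
\item[\cond3] The vector $\bm\theta_0$, the number $\rho>0$ and the probability
measure $Q$ on $\mathcal A$ are such that $\bm U=\bm U(\bm\theta_0,Q)$ is positive
definite. The budget is $N=\lceil\rho n+n^{2/3}\rceil$.
\end{description}
The term $n^{2/3}$ only ensures that $D_n$ respects the budget with probability
tending to one. We estimate a slope contrast $\bm c^\top\bm\theta$, where
$\bm c\ne\bm0$ has first entry zero, and we put
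$\sigma^2=\bm c^\top\bm U^{-1}\bm c$.

We first describe a least favourable family. Put $\bm v=\bm U^{-1}\bm c$ and, for
small $|\eta|$,
\[
 \lambda_\eta(\bm a)=e^{(\bm\theta_0+\eta\bm v)^\top\bm a},\qquad
 \phi(\bm a)=\frac{\lambda_0(\bm a)\,\bm v^\top\bm a}{\lambda_0(\bm a)+\rho},\qquad
 dQ_\eta=(1-\eta\phi)\,dQ.
\]
Each $Q_\eta$ is a probability measure, because $\rho\int\phi\,dQ$ is the first
entry of $\bm U\bm v=\bm c$. Let the pixel values $Z_j$ be independent with law
$Q_\eta$. Given these, let the counts $K_j$ be independent and Poisson with means
$\tau\lambda_\eta(Z_j)$, where $\tau=n/M_n\to0$. Independently, let
$Z'_1,\dots,Z'_N$ be a sample from the law of $Z_1$ given $K_1=0$. Write
$P_{n,\eta}$ for the joint law of all $K_j$, the $Z_j$ with $K_j>0$, and
all $Z'_i$.

\begin{lemma}\label{l:lan}
Assume \cond1--\cond3. There are statistics $\Gamma_n$, converging in distribution
to $\mathcal N(0,\sigma^2)$ under $P_{n,0}$, such that for every $x\in\R$
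\[
 \log\frac{dP_{n,x/\sqrt n}}{dP_{n,0}}=x\Gamma_n-\frac{x^2\sigma^2}2+o_P(1).
\]
\end{lemma}

\begin{proof}
Put $p_\eta=\int e^{-\tau\lambda_\eta}dQ_\eta$. The first three derivatives of
$\log p_\eta$ are $O(\tau)$. The log-likelihood is a sum of independent terms. Up
to constants, an empty pixel contributes $\log p_\eta$, an occupied pixel
contributes
\[
 \log(1-\eta\phi(Z_j))+\eta K_j\bm v^\top Z_j-\tau\lambda_\eta(Z_j),
\]
and $Z'_i$ contributes
$\log(1-\eta\phi(Z'_i))-\tau\lambda_\eta(Z'_i)-\log p_\eta$. Near $\eta=0$, the
first three derivatives are bounded by $C(K_j+\tau)$ for a pixel and by $C$ for a
$Z'_i$. Moreover, $\E(K_j+\tau)^k=O(\tau)$ and
$\E\{K_j^k1(K_j\ge2)\}=O(\tau^2)$ for each $k\ge1$. The scores at zero are
centred, and their variances add up to
\[
 n\int\{\lambda_0(\bm v^\top\bm a-\phi)^2+\rho\phi^2\}\,dQ+o(n)
 =n\,\bm v^\top\bm U\bm v+o(n)=n\sigma^2+o(n).
\]
Lyapunov's theorem applies to their sum $\sqrt n\,\Gamma_n$. The second derivative
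of the log-likelihood at zero has mean $-n\sigma^2+o(n)$ and variance $O(n)$. The
third derivative is $O_P(n)$ uniformly near zero. Taylor's formula completes the
proof.
\end{proof}

Let $\mathcal P_n(\epsilon)$ be the set of pairs $(\bm\theta,\bm z)$ that satisfy
\cond2, have $\|\bm\theta-\bm\theta_0\|\le\epsilon$, and have $Q_{\bm z}$ within
Prokhorov distance $\epsilon$ of $Q$.

\begin{theorem}\label{t:par}
Assume \cond1--\cond3. Let $\ell(x)\ge0$ be a bounded, continuous, non-decreasing
function of $|x|$, and let $G\sim\mathcal N(0,\sigma^2)$. For all designs with
budget $N$, all estimators $\widehat\gamma_n$ and every $\epsilon>0$,
\[
 \liminf_{n\to\infty}\sup_{\mathcal P_n(\epsilon)}
 \E\,\ell\big(\sqrt n(\widehat\gamma_n-\bm c^\top\bm\theta)\big)\ge\E\,\ell(G).
\]
The logistic regression estimator $\widehat{\bm\theta}_n$, set to zero if it is
not attained or if $D_n$ exceeds the budget, satisfies
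\[
 \lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal P_n(\epsilon)}
 \E\,\ell\big(\sqrt n\,\bm c^\top(\widehat{\bm\theta}_n-\bm\theta)\big)=\E\,\ell(G).
\]
\end{theorem}

\begin{proof}
Take $\bm\theta=\bm\theta_0+\eta\bm v$ and the random image $(Z_j)$. Condition on
the counts and on the values in the occupied pixels. The data points are then
uniform in their pixels, and the values in the empty pixels are independent with
the law of $Z'_1$. Hence any design can be simulated from $P_{n,\eta}$, by giving
the value $Z'_i$ to the $i$th distinct empty pixel that it visits.

By the local asymptotic minimax theorem \citep[Theorem~3.11.5]{VW}, the expansion
in Lemma~\ref{l:lan} implies
\[
 \sup_F\liminf_{n\to\infty}\max_{x\in F}
 \E_{x/\sqrt n}\,\ell\big(\sigma^2(\sqrt n\,\widehat\eta_n-x)\big)\ge\E\,\ell(G)
\]
for all estimators $\widehat\eta_n$, where $F$ runs through the finite subsets of
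$\R$. Now $\bm c^\top\bm\theta=\bm c^\top\bm\theta_0+\eta\sigma^2$. For
$\eta=x/\sqrt n$, the pair $(\bm\theta,\bm z)$ lies in $\mathcal P_n(\epsilon)$
with probability tending to one. As $\ell$ is bounded, the first claim follows.

For the second, it suffices to consider sequences with
$\bm\theta_n\to\bm\theta_0$ and $Q_{\bm z_n}\to Q$ weakly. The gradient
$\nabla l_n(\bm\theta_n)$ is a centred sum of uniformly bounded functions over
Poisson processes, with covariance matrix $n\bm U+o(n)$. It is therefore
asymptotically normal. The Hessian is $-n\bm U+o_P(n)$ by Chebyshev's inequality,
and the third derivatives are uniformly $O_P(n)$. Thus, for fixed $\bm x$,
\[
 l_n(\bm\theta_n+\bm x/\sqrt n)-l_n(\bm\theta_n)
 =n^{-1/2}\bm x^\top\nabla l_n(\bm\theta_n)-\tfrac12\bm x^\top\bm U\bm x+o_P(1).
\]
The maximizer of a concave process with such an expansion differs by $o_P(1)$
from that of the quadratic \citep{HP}. So
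$\sqrt n(\widehat{\bm\theta}_n-\bm\theta_n)$ tends in distribution to
$\mathcal N(\bm0,\bm U^{-1})$.
\end{proof}

\begin{remark}
The direction $\phi$ is the least favourable one for case-control sampling
\citep[cf.][]{BRW}. Theorem~\ref{t:par} adds that locations and sequential
placement are of no help once $M_n/n\to\infty$. A regular dummy pattern may lower
the variance for a fixed covariate, but it cannot do so uniformly over such
images.
\end{remark}

\section{Minimax rates for general intensity functions}\label{s:nonpar}

We now drop the log-linear form and require the covariate to be continuous. Fix
$\beta>0$ and $0<s<1$, and put $k=\lceil\beta\rceil-1$. Fix also $L\ge L_0$, where
$L_0\ge2$ is a sufficiently large constant depending only on $d$. The conditions
are as follows.
\begin{description}
\item[\cond4] $Y_i$ has intensity $\lambda(u)=\psi(z(u))$, and its pair
correlation function is at most $L$.
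\item[\cond5] $\psi:\R\to[1/2,2]$ has $k$ derivatives, all bounded by $L$, and
$\psi^{(k)}$ is $(\beta-k)$-H\"older with constant $L$.
\item[\cond6] $z:S\to\R$ satisfies $|z(u)-z(u')|\le L\|u-u'\|^s$.
\item[\cond7] $|\{z\in I\}|\ge|I|/L$ for every interval $I\subset[0,1]$.
\item[\cond8] $|\{1-x\le z\le1\}|\ge x/L$ and $|\{|z-1|\le x\}|\le Lx$ for
$1/n\le x\le1$.
\end{description}
Condition \cond7 is used for estimating $\psi$ on $[0,1]$. Its local counterpart
\cond8 is used for estimating $\psi(1)$. Define
\[
 \mathcal R_n(N)=\inf\sup\E\int_0^1(\widehat\psi-\psi)^2,\qquad
 \mathcal R^{\rm pt}_n(N)=\inf\sup\E\big(\widehat\psi(1)-\psi(1)\big)^2.
\]
The infima are over designs with budget $N$ and over estimators. The first
supremum is over models satisfying \cond4--\cond7, and the second over models
satisfying \cond4--\cond6 and \cond8. We write $\mathcal R^{\rm pt,ind}_n(N)$ when
only independent designs are allowed.

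With $h_0=n_0^{-1/(2\beta+1)}$, the definitions \eqref{e:sizes} give
\begin{equation}\label{e:ident}
 n^2h_0^{d/s}=n_0,\qquad n^2(N/N_*)^{d/s}=N_*\quad(N\ge1).
\end{equation}
Throughout, $n$ is larger than a threshold that does not depend on $N$.

\subsection{Estimators}

We estimate $\varphi=1/\psi$. As in \citet{SG}, weighting by $\varphi(z)$ turns
$\Lambda$ into Lebesgue measure. For a measure $G$, write $G(p)=\int p\,dG$.

\begin{lemma}\label{l:interp}
Assume \cond5. Let $I_0,\dots,I_k$ be subintervals of an interval $J$ of length
$h\le1$, at mutual distances of at least $3c_0h$, where $0<c_0<1$. Let $G_j$ be an
observable finite measure on the $c_0h$-neighbourhood of $I_j$, and let $T_j$ be a
statistic. Suppose that, for some numbers $\mu_j>0$,
\[
 \E\min\{1,(T_j/\mu_j-1)^2\}+\E\min\{1,(G_j(\varphi)/\mu_j-1)^2\}\le V,
 \qquad j=0,\dots,k.
\]
Then an estimator built from the $G_j$ and $T_j$ satisfies
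$\E\sup_J(\widehat\psi-\psi)^2\le C(h^{2\beta}+V)$.
\end{lemma}

\begin{proof}
If some $G_j$ is zero, put $\widehat\psi=1$. Otherwise, let $p$ be a polynomial of
degree at most $k$. Then $G_j(p)/G_j(1)=p(y_j)$ for points $y_j$ that are at least
$c_0h$ apart, so Lagrange's formula gives
\[
 \sup_J|p|\le C\max_j|G_j(p)|/G_j(1).
\]
Hence exactly one such polynomial $\widehat\varphi$ solves
$G_j(\widehat\varphi)=T_j$ for all $j$. Apply the inequality to the difference
between $\widehat\varphi$ and a Taylor polynomial of $\varphi$. This gives
\[
 \sup_J|\widehat\varphi-\varphi|\le Ch^\beta+C\max_j|T_j-G_j(\varphi)|/G_j(1).
\]
Outside an event of probability at most $CV$, all $T_j/\mu_j$ and
$G_j(\varphi)/\mu_j$ lie in $[1/2,3/2]$, and then $G_j(1)\ge\mu_j/4$. Truncate
$\widehat\varphi$ to $[1/2,2]$ and put $\widehat\psi=1/\widehat\varphi$.
\end{proof}

\begin{lemma}\label{l:upper}
The risks $\mathcal R_n(N)$ and $\mathcal R^{\rm pt,ind}_n(N)$ are at most
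$C\min\{n,n_0+N\}^{-\alpha}$, and uniform independent dummy points achieve this.
Moreover, $\mathcal R^{\rm pt}_n(N)\le C\min\{n,n_0+N_*\}^{-\alpha}$.
\end{lemma}

\begin{proof}
We give three constructions. Each has an effective sample size $\bar n\le n$ and
uses $h=\bar n^{-1/(2\beta+1)}$.

Under \cond7, cover $[0,1]$ by subintervals $J$ of length $h$. Cut each into
$2k+1$ equal parts and let the $I_j$ be every second part. Under \cond8, take
$J=[1-h,1]$ and $I_j=[1-\vartheta^{2j}h,1-\vartheta^{2j+1}h]$, where
$\vartheta=1/(2L^2)$. In both cases the intervals are separated as in
Lemma~\ref{l:interp}, and $A=\{z\in I_j\}$ has $|A|\ge ch$. It suffices to achieve
$V\le C/(\bar nh)$, for then the risk is at most $C\bar n^{-\alpha}$. We drop the
index $j$.

\emph{(a) Uniform dummy points, $\bar n=\min\{n,N\}\ge1$.} Let $T$ be the fraction
of $N$ independent uniform dummy points that lie in $A$. Put
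$G(p)=n^{-1}\sum_{x\in X_n\cap A}p(z(x))$. Both $T$ and $G(\varphi)$ have mean
$|A|$. Lemma~\ref{l:mom}(i) gives $V\le C/(nh)+C/(Nh)$.

\emph{(b) Close pairs, $\bar n=\min\{n,n_0\}$.} Take cubes of side
$r\asymp h^{1/s}$ on which $z$ varies by at most $c_0h$. Put
\[
 T=\frac{\#(X_n\cap A)}n,\qquad
 G(p)=\frac1{n^2r^d}\sne_{x,y\in X_n}1(x\sim y,\ x\in A)\,p(z(y)).
\]
Lemma~\ref{l:mom} applies to $T$ and $G(\varphi)$ with $\mu=\Lambda(A)$. Since
$h\ge h_0$, \eqref{e:ident} gives $n^2r^d\ge cn_0\ge c\bar n$, as required.

\emph{(c) Dummy points next to data points, $\bar n=\min\{n,N_*\}$.} This is used
under \cond8, and only if $\bar n>n_0$. Define $H$ by $n^2H^{d/s}=\bar n$. By
\eqref{e:ident}, $H\ge h_0\ge h$ and $N/H\ge\bar n$. Take cubes of side
$r\asymp H^{1/s}$ on which $z$ varies by at most $H$. Every cube that meets $A$
lies in $A'=\{|z-1|\le2H\}$, and $|A'|\le CH$.

Independently $N$ times, pick a point $x$ of $X_n\cap A'$ uniformly and place a
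dummy point uniformly in its cube $B(x)$. Put $T'=\#(X_n\cap A')/n$. Let $T$ be
$T'$ times the fraction of dummy points in $A$, with $T=0$ if $T'=0$. Put
\[
 G(p)=\frac1{n^2r^d}\sne_{x,y\in X_n}1(x\sim y,\ y\in A)\,p(z(y)).
\]
Then $\bar T=\E(T\mid X_n)=n^{-1}\sum_{x\in X_n}r^{-d}|A\cap B(x)|$.
Lemma~\ref{l:mom} applies to $\bar T$ and $G(\varphi)$ with
\[
 \mu=r^{-d}\sum_B\Lambda(B)\,|A\cap B|\ge|A|/2.
\]
The conditional variance of $T$ is at most $T'\bar T/N$. Because $nh\ge1$,
Lemma~\ref{l:mom}(i) gives $\E(T')^2\le CH^2$ and $\E\bar T^2\le C\mu^2$. Hence
$\E(T-\bar T)^2\le CH\mu/N$, and
\[
 V\le\frac Ch\Big(\frac1n+\frac1{n^2H^{d/s}}+\frac HN\Big)\le\frac C{\bar nh}.
\]
In each problem, use the available construction with the largest $\bar n$.
\end{proof}

\subsection{Information collected by a dummy design}

In the lower bounds, $z$ is random and $X_n$ is Poisson given $z$. We generate
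$X_n$ by thinning. Take a Poisson process of \emph{sites} with intensity $2n$, and
keep a site $u$ with probability $\psi(z(u))/2$. The \emph{record} at $u$ is $z(u)$
if the site is kept, and a blank otherwise.

Consider two hypotheses $i=0,1$, with functions $\psi_i$ and different laws for
$z$. Suppose that they differ only on a set $S_0\subset S$. By this we mean that,
outside $S_0$, the covariate has the same law under both, is independent of its
restriction to $S_0$, and satisfies $\psi_0(z)=\psi_1(z)$.

On $S_0$, let $z$ be a fixed function of finitely many latent variables, which are
independent under both hypotheses. Let $z(u)$ depend only on a non-random set
$\mathcal D(u)$ of at most $C_0$ of them. Write $\pi_{i,u}$ for the law of $z(u)$.
Write $1+\varepsilon_u$ for the likelihood ratio, of hypothesis $1$ to hypothesis
$0$, of the variables in $\mathcal D(u)$ together with the record at $u$.

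\begin{lemma}\label{l:info}
Suppose that, for every $u\in S_0$,
\[
 |\varepsilon_u|\le\tfrac12,\qquad
 \E_0(\varepsilon_u^2\mid\text{record at }u)\le\iota,\qquad
 \|\psi_0\pi_{0,u}-\psi_1\pi_{1,u}\|_{TV}\le\varsigma.
\]
Let $\Pi$ be the volume of
$\{(u,u')\in S_0^2:\mathcal D(u)\cap\mathcal D(u')\ne\emptyset\}$. For any design,
the laws $P_0,P_1$ of the observations satisfy
\[
 \KL(P_0,P_1)\le\iota\,(4n^2\Pi+C_0\,\E_0N')+2n\varsigma,
\]
where $N'$ is the number of dummy points in $S_0$.
\end{lemma}

\begin{proof}
Suppose that two laws have likelihood ratio $1+\varepsilon$ with
$|\varepsilon|\le1/2$. The divergence between their conditional laws given a
$\sigma$-algebra $\mathcal G$ is
\begin{equation}\label{e:kl}
 \log\{1+\E_0(\varepsilon\mid\mathcal G)\}-\E_0\{\log(1+\varepsilon)\mid\mathcal G\}
 \le\E_0(\varepsilon^2\mid\mathcal G).
\end{equation}
We reveal more than the observations, in stages, and use the chain rule. First
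reveal the randomization, the positions of the sites and everything outside $S_0$.
This costs nothing. Call a site $x\in S_0$ isolated if $\mathcal D(x)$ is disjoint
from $\mathcal D(y)$ for every other site $y\in S_0$.

Next reveal $\mathcal D(x)$ and the record for every non-isolated site $x$. The
divergence is a sum of non-negative terms, one for each latent variable and one for
each record given the latent variables. Counting shared variables repeatedly only
increases it. By \eqref{e:kl}, the cost is thus at most $\iota$ per site. The
expected number of these sites is at most $4n^2\Pi$.

Then reveal the records at the isolated sites. They are independent of each other
and of the previous stage. Such a record has likelihood ratio
$1+\bar\varepsilon$, where $\bar\varepsilon=\E_0(\varepsilon_x\mid\text{record})$.
Its law on $\R$ is $\psi_i\pi_{i,x}/2$, with the remaining mass on the blank, so
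$\E_0|\bar\varepsilon|\le\varsigma$. By \eqref{e:kl}, each record costs at most
$\varsigma$, and the expected total is at most $2n\varsigma$.

The hidden latent variables now form blocks: a block $\mathcal D(x)$ for each
isolated site, and singletons for the rest. Under both hypotheses the blocks are
conditionally independent. Each has conditional divergence at most $\iota$, by
\eqref{e:kl}. For a singleton we use that it belongs to some $\mathcal D(u)$.
Whenever the design selects $u\in S_0$, reveal the hidden blocks that meet
$\mathcal D(u)$. The choice of $u$ depends only on what has been revealed, so it
leaves the laws of the hidden blocks unchanged. Each such step costs at most
$C_0\iota$.
\end{proof}

From now on, $K\ge1$ is an integer to be chosen. We fix a non-zero function
$e\in C_c^\infty(0,1/4)$, with $|e|\le1$, that is orthogonal to all polynomials of
degree at most $K$. A multiple of the $(K+1)$th derivative of a smooth bump will
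do. Constants may depend on $K$, and $\eta>0$ is always sufficiently small.

\subsection{Integrated risk}

Lemma~\ref{l:info} calls for a continuous covariate whose law at every location can
be multiplied by $1/\psi$ through a small change of the latent laws. We build it
from plateaus, excursions from the plateaus, and interfaces between them. The
excursions rest on Khinchine's representation of unimodal laws
\citep[Section~V.9]{Feller}.

Put $\tilde e(y)=e(y)-e(-y)$ and $q(y)=\frac{16}9(\frac34-|y|)_+$. For
$\omega\in\{-1,0,1\}$, put $q_\omega=(1+\eta\omega\tilde e)q$. Let $(b,\varrho)$
have density $|q_\omega'(b)|$ on $\{0<\varrho<|b|<3/4\}$, and define
\[
 \xi(x)=\operatorname{sgn}(b)\,(\min\{x,|b|\}-\varrho)_+,\qquad x\ge0.
\]
The function $\xi$ is $1$-Lipschitz, with $\xi(0)=0$ and $|\xi|<3/4$.

\begin{lemma}\label{l:exc}
The three densities are probability densities, and their ratios are $1+O(\eta)$.
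For every $x\ge0$, the law of $\xi(x)$ under $\omega$ is $1+\eta\omega\tilde e$
times its law under $0$.
\end{lemma}

\begin{proof}
On $0<|b|<3/4$ we have $q'_\omega=(1+O(\eta))q'$. The total mass is
$-\int bq'_\omega(b)\,db=\int q_\omega=1$, because $\tilde eq$ is odd. For
$0<y<x$, the density of $\xi(x)$ at $y$ is
$\int_y^\infty|q'_\omega|=q_\omega(y)$, and the same holds for $-x<y<0$. The
remaining mass is an atom at zero. It equals $1-\int_{-x}^xq$ for every $\omega$,
and $\tilde e(0)=0$.
\end{proof}

A continuous covariate must also pass from one plateau to the next, through the
values where $\psi$ is perturbed. Data points on a fixed ramp would reveal the
perturbation. The following lemma provides a random ramp that hides it.

\begin{lemma}\label{l:interface}
For every $\Delta\ge1$ there is a random field
$\zeta:\R^{d-1}\times\R\to[0,1]$, given by independent latent variables, with the
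following properties.
\begin{itemize}
\item[(i)] $\zeta(v,t)=0$ for $t\le0$, and $\zeta(v,t)=1$ for $t\ge\Delta+3$. The
Lipschitz constant of $\zeta$ is bounded in terms of $d$ only.
\item[(ii)] $\zeta(v,t)$ depends on a non-random set of at most $C$ latent
variables. The sets for $(v,t)$ and $(v',t')$ are disjoint if
$\|v-v'\|>C\Delta$.
\item[(iii)] Let $g\in C_c^\infty(0,1)$ be orthogonal to the polynomials of degree
at most $K$. The latent laws can be multiplied by densities $1+O(\eta)$ in such a
way that, for every $u$, the old and new laws $\pi_u,\pi'_u$ of $\zeta(u)$ satisfy
\[
 \|\pi'_u-(1+\eta g)\pi_u\|_{TV}\le C\Delta^{-K-1}.
\]
\end{itemize}
The constants do not depend on $\Delta$ or $u$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $V_i$, $i\in\mathbb Z^{d-1}$, be independent with a fixed
$C^\infty$ density on $\R$ supported in $[0,1]$. Let $\Phi(v)$ be the multilinear
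interpolation of the values $\Delta V_i$ at the points $\Delta i$. Then
$0\le\Phi\le\Delta$, and the partial derivatives of $\Phi$ are bounded by one. At
each $v$, some interpolation weight is at least $2^{1-d}$. So the $(K+1)$th
derivative of the distribution function of $\Phi(v)$ is bounded by
$C\Delta^{-K-1}$.

Independently, give each $i\in\mathbb Z^{d-1}$ a fair coin, a uniform point
$U_i\in i+[0,1]^{d-1}$, and a mark $(a_i,b_i,y_i)$ that is uniform on $[0,1]^3$.
Call $i$ active if its coin shows heads and all other coins within sup-distance $2$
show tails. Put $\chi_i(v)=(1-\|v-U_i\|_\infty)_+$ if $i$ is active, and
$\chi_i=0$ otherwise. At each $v$, at most one $\chi_i(v)$ is positive. For
$y\in[0,1]$, define
\[
 \Xi_y(v)=\sum_i\chi_i(v)\{a_i+b_i(y-y_i)_+\},\qquad
 \zeta(v,t)=\big|\{y\in[0,1]:\Phi(v)+y+\Xi_y(v)<t\}\big|.
\]
The function $\Phi(v)+y+\Xi_y(v)$ has values in $[0,\Delta+3]$, is Lipschitz in
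$v$, and has slope between $1$ and $2$ in $y$. This proves (i). Only the $V_i$ with
$\|v/\Delta-i\|_\infty<1$, and the other variables with $\|v-i\|_\infty\le4$, are
involved. This proves (ii).

\emph{Reduction to polynomials.} Fix $u=(v,t)$. We may write
$\Xi_y=\chi\{a+b(y-y')_+\}$, where $\chi=\sum_i\chi_i(v)$ and the mark $(a,b,y')$
is independent of $\chi$ and $\Phi$. For $l\ge1$,
\[
 \E\chi^l=P(0\text{ is active})\int(1-\|x\|_\infty)_+^l\,dx,
\]
which is positive and does not depend on $v$. Put $G(y)=P(\Phi(v)\ge t-y)$. Then
$\pi_u[0,y]=\E G(y+\Xi_y)$ for $0\le y<1$. Define the linear functionals
\[
 \mathcal L_yG=\int_0^yg(x)\,\frac d{dx}\E G(x+\Xi_x)\,dx.
\]
Give every mark the density $1+\eta\Sigma$, where $\Sigma$ is bounded and has mean
zero. Expectations below refer to the original law. On $[0,1)$, the signed measure
$\pi'_u-(1+\eta g)\pi_u$ has distribution function
\[
 \eta\,[\E\{\Sigma\,G(y+\Xi_y)\}-\mathcal L_yG],
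\]
and its atom at $1$ is $-\eta\,\E\{\Sigma\,G(1+\Xi_1)\}$. These formulas define a
bounded linear map from $G\in C^1[0,3]$ to signed measures. If this map vanishes on
polynomials of degree at most $K$, then (iii) follows by subtracting from $G$ its
Taylor polynomial.

\emph{Choice of $\Sigma$.} Let $G$ be a polynomial of degree at most $K$. Since
$\E(y-y')_+^j=y^{j+1}/(j+1)$ for $j\ge1$, the function $\E G(y+\Xi_y)$ is a
polynomial of degree at most $K+1$ on $[0,1]$. It does not depend on $v$. By the
assumptions on $g$, $\mathcal L_yG$ is smooth in $y$ and vanishes near $0$ and
near $1$. Thus
\[
 g_l(y)=\mathcal L_y\{(\,\cdot-y)^l\},\qquad l=1,\dots,K,
\]
belong to $C_c^\infty(0,1)$, and
$\mathcal L_yG=\sum_{l=1}^KG^{(l)}(y)g_l(y)/l!$.

Choose polynomials $p_0,\dots,p_K$ with $\int_0^1p_i(x)x^j\,dx=1(i=j)$ for
$0\le i,j\le K$, and set
\[
 \Sigma(a,b,y')=\sum_{l=1}^K\frac{p_{l-1}(a)\,p_1(b)\,g_l''(y')}{l\,\E\chi^l}.
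\]
Then $\E\Sigma=0$. By the binomial formula, for $1\le l\le K$,
\[
 \E(\Sigma\,\Xi_y^l)=\int_0^1g_l''(y')(y-y')_+\,dy'=g_l(y).
\]
Hence $\E\{\Sigma\,G(y+\Xi_y)\}=\mathcal L_yG$ on $[0,1]$, and both sides vanish at
$y=1$. This proves (iii).
\end{proof}

\begin{theorem}\label{t:global}
Let $d\ge2$, $\beta>0$, $0<s<1$ and $L\ge L_0$. For the class defined by
\cond4--\cond7, all large $n$ and all $N\ge0$,
\[
 c\min\{n,n_0+N\}^{-\alpha}\le\mathcal R_n(N)\le C\min\{n,n_0+N\}^{-\alpha}.
\]
The lower bound holds already for Poisson processes. The upper bound is attained
with uniform independent dummy points.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:upper}, only the lower bound remains. Put
$\bar n=\min\{n,n_0+N\}$. Let $h$ be the largest power of two not exceeding
$\bar n^{-1/(2\beta+1)}$. Put $a_j=(j+\frac12)h$ and $\eta=c_1h^\beta$. For
$\omega\in\{-1,1\}^{1/h}$, define
\[
 1/\psi_\omega(y)=1+\eta\sum_{j=0}^{1/h-1}\omega_j\,\tilde e\big((y-a_j)/h\big).
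\]
These functions satisfy \cond5 if $c_1$ is small.

Let $\omega^j$ be $\omega$ with its $j$th sign changed. The squared $L^2$ distance
between $\psi_\omega$ and $\psi_{\omega^j}$ on $[jh,(j+1)h]$ is at least
$c\eta^2h$. Below we attach a random covariate to each $\omega$. Let $P_\omega$ be
the resulting law of the observations. By Assouad's argument and Pinsker's
inequality \citep[Chapter~2]{Tsybakov}, the risk averaged over $\omega$ is at least
\begin{equation}\label{e:assouad}
 c\eta^2\Big(1-\sqrt{\overline{\KL}/2}\Big),
\end{equation}
where $\overline{\KL}$ is the average of $\KL(P_\omega,P_{\omega^j})$ over $\omega$
and $j$.

If $\bar n=n$, take $z(v,t)=t$. Dummy points then carry no information, and
$\overline{\KL}\le Cn\eta^2h\le Cc_1^2$. This settles that case. From now on
$\bar n=n_0+N$, so that $h\le h_0$.

\emph{The covariate.} Let $r$ be the power of two in $[h^{1/s},2h^{1/s})$, and put
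$\Delta=\lfloor(h/r)^{1/(d+1)}\rfloor$. As $s<1$, we have $\Delta\ge n^c$. Fix $K$
so that $n\Delta^{-K-1}\to0$. Divide each slab $\{jh\le t<(j+1)h\}$ into cubes of
side $r$. On its first $\Delta+3$ layers of cubes, put
\[
 z(v,t)=a_{j-1}+h\,\zeta_j\big(v/r,(t-jh)/r\big).
\]
Here $\zeta_j$ is the field of Lemma~\ref{l:interface}, with the law changed
according to $g(y)=\omega_{j-1}e(y)-\omega_je(1-y)$, and $\omega_{-1}=0$. On every
remaining cube $B$ of the slab, put
\[
 z(u)=a_j+h\,\xi_B\big(4\operatorname{dist}(u,\partial B)/r\big),
\]
where $\xi_B$ is the excursion of Lemma~\ref{l:exc} with sign $\omega_j$. All
$\zeta_j$ and $\xi_B$ are independent.

The function $z$ is Lipschitz with constant $Ch/r$, and $|z(v,t)-t|\le2h\le2r^s$.
The first fact gives \cond6 at distances up to $r$, and the second gives it at
larger distances. The constant depends only on $d$.

For each sign of $b$, the event $|b|-\varrho>1/2$ has probability
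$1/18+O(\eta)$. On this event $\xi_B$ crosses $(0,1/2)$, or $(-1/2,0)$, at unit
speed while its argument is below $3/4$. The cube then contributes at least
$cr^d|I|/h$ to $|\{z\in I\}|$ for every interval $I$ in the corresponding half of
$[jh,(j+1)h]$. Each slab contains at least $hr^{-d}/2\ge c/h$ excursion cubes. By
Hoeffding's inequality, with probability $1-o(h^{2\beta})$, at least one in forty
of the excursion cubes of every slab is of each kind. In that case \cond7 holds,
with a constant depending only on $d$. We may truncate $\widehat\psi$ to
$[1/2,2]$, so the exceptional event contributes $o(h^{2\beta})$ to the average
risk.

\emph{The divergence.} The hypotheses $\omega$ and $\omega^j$ differ only on the
union $S_0$ of the slabs $j$ and $j+1$, the latter if it exists. There
$|\varepsilon_u|\le C\eta$, so Lemma~\ref{l:info} applies with $\iota=C\eta^2$. By
Lemmas~\ref{l:exc} and~\ref{l:interface}, the law of $z(u)$ multiplied by
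$\psi_\omega$ is within $C\Delta^{-K-1}$ of a law that does not depend on $\omega$.
Hence $n\varsigma\to0$. Furthermore,
\[
 \Pi\le2hr^d+C(\Delta r)^{d+1}\le Chr^d,
\]
and $n^2r^d\le Cn_0$ by \eqref{e:ident}. For fixed $\omega$, each dummy point lies
in $S_0$ for at most two values of $j$. Averaging over $j$ and $\omega$ gives
\[
 \overline{\KL}\le C\eta^2h(n_0+N)+o(1)\le Cc_1^2+o(1).
\]
For small $c_1$, the bound \eqref{e:assouad} is at least $ch^{2\beta}$.
\end{proof}

\begin{remark}
We have $n_0\ge n$ exactly when $s\ge d/(2\beta+1)$. In that case the rate
$n^{-\alpha}$ needs no dummy points. For smaller $s$, it is attained if and only if
$\liminf N/n>0$. A dummy intensity proportional to $n$, as in \citet{LL}, is then
necessary for every method.
\end{remark}

\subsection{Risk at a single covariate level}

At a single level, a design can spend its whole budget near the data points that
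have the relevant covariate value. We therefore need a covariate that reveals
little even there. Flat tops achieve this, since on a flat top the change in the
law of the height cancels against the change in $\psi$.

Let $F$ be the logistic distribution function and $f=F'$. We use that $f\le F$,
$|f^{(j)}|\le C_jf$ and $f(x+y)\le \exp(|y|)f(x)$. Under $Q_0$, let $\varrho$ have
density $f$ and let $b$ be independent and uniform on $(0,1)$. In this subsection,
\[
 \xi(x)=\min\{(x-\varrho)_+,b\},\qquad x\in\R.
\]
For $0\le y<1$, we have $\xi(x)>y$ exactly when $\varrho<x-y$ and $b>y$. So under
$Q_0$, $\xi(x)$ has an atom at zero and, on $(0,1)$, the density
\[
 q(y\mid x)=F(x-y)+(1-y)f(x-y).
\]
For $0<\kappa<1$, put $e_\kappa(y)=e((1-y)/\kappa)$. This function is supported in
$(1-\kappa,1)$.

\begin{lemma}\label{l:top}
There is a law $Q_1$ for $(\varrho,b)$ with
\[
 dQ_1/dQ_0=1+\eta e_\kappa(b)+O(\eta\kappa),
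\]
under which $\xi(x)$ has density $(1+\eta e_\kappa)\,q(\cdot\mid x)$ on $(0,1)$.
The atoms of $\xi(x)$ at zero under $Q_0$ and $Q_1$ differ by $O(\kappa^{K+1})$.
The bounds are uniform in $\varrho$, $b$, $x$ and $\kappa$.
\end{lemma}

\begin{proof}
Put
\[
 \Psi(\varrho,b)=F(\varrho)(1-b)+\eta\int_b^1e_\kappa(y)\,q(y\mid\varrho+b)\,dy.
\]
Differentiation gives
\[
 -\partial_\varrho\partial_b\Psi=f(\varrho)+\eta e_\kappa(b)\{f(\varrho)+(1-b)f'(\varrho)\}
 -\eta\int_b^1e_\kappa(y)\,\partial_x^2q(y\mid\varrho+b)\,dy.
\]
Since $|\partial_x^2q(y\mid\varrho+b)|\le Cf(\varrho)$, this equals
$f(\varrho)\{1+\eta e_\kappa(b)+O(\eta\kappa)\}$, which is positive. Also
$\Psi(\varrho,1)=\Psi(-\infty,b)=0$ and $\Psi(\infty,0)=1+\eta\int e_\kappa=1$.
Thus it is the density of a law $Q_1$ with $Q_1(\xi(x)>y)=\Psi(x-y,y)$.
Differentiating in $y$ gives the stated density of $\xi(x)$.

The atom changes by $-\eta\int e_\kappa(y)q(y\mid x)\,dy$. The derivatives of
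$q(\cdot\mid x)$ are bounded uniformly in $x$, and $e$ is orthogonal to the
polynomials of degree at most $K$. So this change is $O(\kappa^{K+1})$.
\end{proof}

\begin{theorem}\label{t:local}
Let $d\ge2$, $\beta>0$, $0<s<1$, $L\ge L_0$ and $\epsilon>0$. For the class defined
by \cond4--\cond6 and \cond8, all large $n$ and all $N\ge0$,
\begin{align*}
 c_\epsilon n^{-\epsilon}\min\{n,n_0+N\}^{-\alpha}
 &\le\mathcal R^{\rm pt,ind}_n(N)\le C\min\{n,n_0+N\}^{-\alpha},\\
 c_\epsilon n^{-\epsilon}\min\{n,n_0+N_*\}^{-\alpha}
 &\le\mathcal R^{\rm pt}_n(N)\le C\min\{n,n_0+N_*\}^{-\alpha}.
\end{align*}
The lower bounds hold already for Poisson processes.
\end{theorem}

\begin{proof}
The upper bounds are in Lemma~\ref{l:upper}. Put $\bar n=n_0+N$ for the first line
and $\bar n=n_0+N_*$ for the second. Fix $y_*$ with $e(y_*)\ne0$. For $h$ chosen
below and $\eta=c_1h^\beta$, take
\[
 \psi_0=1,\qquad 1/\psi_1(y)=1+\eta\,e\big(y_*+(1-y)/h\big).
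\]
For small $c_1$, both functions satisfy \cond5, and
$|\psi_1(1)-\psi_0(1)|\ge c\eta$. Suppose that $\KL(P_0,P_1)\le1/2$, and that under
both hypotheses $z$ satisfies \cond6 and \cond8 with probability tending to one.
Then the two-point method \citep[Chapter~2]{Tsybakov} gives a risk of at least
$ch^{2\beta}$.

If $\bar n>n^{1-\epsilon}$, take $z(v,t)=t$ and $h=n^{-1/(2\beta+1)}$. The
divergence is at most $Cc_1^2$, and the resulting bound $cn^{-\alpha}$ suffices.
Otherwise put $h=(n^\epsilon\bar n)^{-1/(2\beta+1)}$, and let $H$ be the smallest
power of two with $n^2H^{d/s}\ge\bar n$. By \eqref{e:ident}, $H\ge h_0$. Hence
$\kappa=h/H\le n^{-\epsilon/(2\beta+1)}$, and we can fix $K$ so that
$n\kappa^{K+1}\to0$. Put $\Delta=3\log n$, and let $r$ be the power of two in
$[\Delta H^{1/s},2\Delta H^{1/s})$. Then
\begin{equation}\label{e:r}
 r<H,\qquad 1\le n^2r^d\le C\bar n(\log n)^d,\qquad nr^d\to0.
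\end{equation}

\emph{The covariate.} Let $S_0$ be one of the $1/H$ slabs $\{jH\le t<(j+1)H\}$. We
choose it so that the number $N'$ of dummy points in $S_0$ satisfies
\begin{equation}\label{e:budget}
 \E_0N'\le H\bar n.
\end{equation}
In the first line, the design is independent, and some slab receives at most $NH$
dummy points on average. In the second line any slab will do, since $N\le HN_*$ by
\eqref{e:ident}.

Put $a=1+y_*h-H$. Outside $S_0$, let $z(u)=a-\operatorname{dist}(u,S_0)$. Divide
$S_0$ into cubes $B$ of side $r$, and on $B$ put
\[
 z(u)=a+H\xi_B(x(u)),\qquad x(u)=8\Delta\operatorname{dist}(u,\partial B)/r-\Delta.
\]
Under hypothesis $i$, the $\xi_B$ are independent and their parameters
$(\varrho_B,b_B)$ have law $Q_i$. Note that
$1/\psi_1(a+Hy)=1+\eta e_\kappa(y)$.

There are at most $n^2$ cubes. So with probability tending to one,
$\varrho_B\ge-\Delta$ for all $B$. In that case $z=a$ on the faces of the cubes. On
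$S_0$, it then has range of length at most $H$ and Lipschitz constant at most
$8H^{1-1/s}$. This gives \cond6.

For \cond8, note that $q(y\mid x)\le2$ everywhere. Also $q(y\mid x)\ge1/2$ when
$x\ge1$, which holds on a fraction of at least $2^{-d}$ of each cube. Hence the
measure $I\mapsto\E|\{z\in I\}|$ consists of an atom of mass at most $H$ at
$a\le1-H/2$, and a density. This density is bounded above everywhere and bounded
below on $[a-\frac14,a+H]$. Both volumes in \cond8 therefore have means between
$cx$ and $Cx$, with constants depending only on $d$. Each volume is a constant plus
a sum of independent terms in $[0,r^d]$, so its variance is at most $Cr^dx$. Apply
Chebyshev's inequality at the powers of two in $[1/(2n),1]$ and use monotonicity in
$x$. This shows that \cond8 fails with probability at most $Cnr^d$, which tends to
zero.

\emph{The divergence.} Fix $u\in S_0$, and write $x=x(u)$ and $(\varrho,b)$ for the
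parameters of its cube. Let $E$ be the event that $b>1-\kappa$ and the record at
$u$ is not $a+Hb$. We always have $|\varepsilon_u|\le C\eta$. We claim that
$|\varepsilon_u|\le C\eta\kappa$ outside $E$. If $b\le1-\kappa$, this holds because
$e_\kappa(b)=e_\kappa(\xi(x))=0$. If the record is $a+Hb$, it holds because
Lemma~\ref{l:top} gives
\[
 1+\varepsilon_u=\frac{1+\eta e_\kappa(b)+O(\eta\kappa)}{1+\eta e_\kappa(b)}.
\]

Under hypothesis $0$, the conditional probability of $E$ given any record is at
most $\kappa$. Indeed, the events that the record is blank, or that it equals $a$,
are independent of $b$. Given the record $a+Hy$ with $0<y<1$, the probability is
\[
 \frac{\min\{\kappa,1-y\}\,f(x-y)}{q(y\mid x)}\le\kappa,
\]
since $f\le F$. Lemma~\ref{l:info} thus applies with $\iota=C\eta^2\kappa$,
$\Pi=Hr^d$ and, by Lemma~\ref{l:top}, $\varsigma=C\kappa^{K+1}$. By \eqref{e:r} and
\eqref{e:budget},
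\[
 \KL(P_0,P_1)\le C\eta^2\kappa H\bar n(\log n)^d+o(1)
 \le Cn^{-\epsilon}(\log n)^d+o(1),
\]
which tends to zero. Finally, $h^{2\beta}\ge n^{-\epsilon}\bar n^{-\alpha}$.
\end{proof}

\begin{remark}
Let $s<d/(2\beta+1)$. With dummy points placed as in part (c) of the proof of
Lemma~\ref{l:upper}, $N=n^{1-s/d}$ suffices for the pointwise rate $n^{-\alpha}$.
No design attains that rate with a smaller power of $n$, and independent designs
need $n^{1-o(1)}$ points. For example, take $d=3$, $s=1/2$ and $\beta=2$. The
integrated risk is of order $n^{-8/11}$ as long as $N\le n^{10/11}$, and it reaches
$n^{-4/5}$ only when $N$ is of order $n$. At a single level, $n^{5/6}$ well-placed
dummy points already give $n^{-4/5}$.
\end{remark}

\section{Conclusion}\label{s:concl}

Uniform dummy points that are independent of the data are optimal in two of the
three problems considered. They give the exact minimax variance for the slopes of a
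log-linear Poisson model on a fine image, and the minimax integrated rate for a
smooth function of a H\"older covariate. In the third problem, estimation at one
level of a sufficiently rough covariate, placing them next to the data saves a
power of $n$. One round of such placement already attains the best exponent.

Some questions remain. Theorem~\ref{t:local} leaves a factor $n^{o(1)}$
undetermined. Its lower bound also uses covariates whose maximum lies just above the
level of interest, which \cond8 permits. We do not know whether the exponent
changes when the covariate is required to take values well above that level.
Finally, the estimators in Section~\ref{s:nonpar} use $\beta$, $s$ and $L$ and treat
a single covariate. Adaptation to unknown smoothness and the extension to several
covariates are not addressed here.

\end{document}
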